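# Total causal effects from finely sampled diffusions: when marginal integration escapes the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ernest and Bühlmann showed that total causal effects in a Markov time series can be estimated at a one-dimensional rate, provided that the regression function has more derivatives than there are adjustment variables. We determine how much smoothness is needed when the time resolution is high. The series is a stationary, uniformly elliptic diffusion on a torus of fixed dimension $l$, with unknown coefficients. It is observed up to time $T$ at a polynomially small spacing of at most $T^{-3}$. The effect adjusted for the past is then estimable at rate $T^{-1/2}$ in every dimension, for any bounded measurable drift and Lipschitz diffusion matrix. Adjusting also for the contemporaneous variables, as is done to guard against instantaneous effects, restores the curse of dimensionality. For a $\beta$-smooth drift and a $(\beta+1)$-smooth diffusion matrix, the minimax exponent of this second effect, in the worst case over bounded responses, is $\min\{1/2,(4\beta+6)/(4\beta+l)\}$. The main tool is a nearly unbiased estimate of the inverse propensity score, computed from a short stretch of the path.

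## 1 Introduction

A total causal effect is a function of one intervention value, but identifying it requires adjustment for many variables. Li, Ernest and Bühlmann [1] argued that such effects in time series can nevertheless be estimated without a model. For a Markov process with $l$ components and $p$ lags, their marginal integration estimator has rate $n^{-2/5}$ if the regression function and the design density have more than $pl$ derivatives in the adjustment variables. The dimension thus moves from the rate into the assumptions. Their causal reasoning also rests on measurements being frequent relative to the dynamics. We ask whether frequent measurement can replace the smoothness.

Let $X_t=(A_t,Z_t)$ be a stationary Markov process in continuous time, where $A_t$ is the scalar intervention variable. Write $P_t$ for its semigroup, $\pi$ for its invariant density and $\pi_Z$ for the density of $Z_t$. For a response $g$ and a horizon $s$, put $u=P_sg$. Two functionals appear in [1]. The first adjusts for the past:

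$$\theta(x)=\int \mathbb E[g(X_{1+s})\mid A_1=x,\ X_0=y]\,\pi(y)\,dy. \tag{1}$$

It is the effect of $\mathrm{do}(A_1=x)$ in a recursive structural model for the unit-spaced series in which $A$ has no instantaneous parents. The second, proposed in [1, Section 2.3] for the case of instantaneous effects, also adjusts for $Z_1$. By the Markov property it equals

$$\tilde\theta(x)=\int u(x,w)\,\pi_Z(w)\,dw. \tag{2}$$

In continuous time, (2) is the mean response when $A$ is reset to $x$ at one instant and the system then runs freely. Adjusting for further lags changes neither functional.

For elliptic diffusions on the torus, sampled at spacing at most $T^{-3}$, the two behave very differently. Functional (1) has the parametric rate in every fixed dimension, with no continuity of the drift. Functional (2) has exponent $1/2$ exactly when $l\le 4\beta+12$, where $\beta$ is the smoothness of the drift.

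A heuristic explains the difference. A ripple in the drift with height $\alpha$ and frequency $\lambda$ leaves ripples of height $\alpha/\lambda$ in $\pi$ and $\alpha/\lambda^2$ in $u$. In (1), all unknown functions are evaluated at the same point $y$. A diffusion that visits $y$ stays nearby for a while, so one visit supplies repeated measurements. In (2), the ripple of $u$ at $(x,w)$ is multiplied by that of $\pi$ at distant points $(v,w)$. Learning this product requires two separate visits with nearly the same $w$, which are rare in high dimension.

### 1.1 Related work and our contribution

Marginal integration goes back to Linton and Nielsen [2], and its causal use to Ernest and Bühlmann [3]. For independent data, smoothness that grows with the dimension is necessary for fast estimation of adjusted means [4, 5]. Doubly robust [6] and higher-order [7] dose-response estimators weaken this requirement but retain it. For time series, Yu, Chen, Du and Li [8] obtain parametric rates for linear responses under rate conditions on the nuisance estimates.

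For diffusions, Giordano and Ray [9] treat nonlinear functionals of reversible processes under smoothness that grows with the dimension. Mou's bounds for value functions [10] involve the approximation error of a linear space. That a continuous record can turn a one-dimensional nonparametric rate into $T^{-1/2}$ is classical [11]. Our contribution is to remove the dimension-dependent smoothness for (1) and to find the exact exponent for (2).

Several ingredients have precedents. Polynomial bias correction is the idea behind higher-order influence functions [12]. Our rank-one kernels are a signed analogue of Nummelin's splitting [13]. Adelman and Enriquez [14] used the returns of a single walk to identify the law of a random environment. The bilinear statistic and the sign mixtures in Theorem 2 follow the theory of quadratic functionals [5, 15].

## 2 Marginal integration at high time resolution

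### 2.1 The setting and the estimator

**Assumption 1.**

1. $X$ is the stationary solution of $dX_t=b(X_t)\,dt+a(X_t)^{1/2}dB_t$ on $\mathbb T^l=\mathbb R^l/\mathbb Z^l$, with $l\ge2$ fixed.
2. The unknown pair $(a,b)$ lies in the class $\mathcal M_\beta$ defined by $L^{-1}I\le a\le LI$, $\|b\|_{C^\beta}\le L$ and $\|a\|_{C^{\beta+1}}\le L$. Here $\beta\ge0$ and $L\ge2$ are known.
3. We observe $X_t$ for $t\in[0,T]\cap\Delta\mathbb Z$, where $1/\Delta\in\mathbb N$, $\Delta\le T^{-3}$ and $\log(1/\Delta)=O(\log T)$.
4. The value $x$, the integer $s\ge1$ and the measurable function $g$ with $|g|\le1$ are given.

The spaces $C^\beta$ are Hölder spaces, with the conventions that $C^0$ means bounded measurable and that $C^k$, for an integer $k\ge1$, means Lipschitz derivatives of order $k-1$. We write points as $z=(v,w)$ with $v\in\mathbb T$. The transition density is $p_t$. Constants $c,C$ and all asymptotic statements are uniform over $\mathcal M_\beta$.

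Define a kernel, the propensity score and the regression function by

$$\kappa(v,w)=\Delta^{-1/2}\,1\{|v-x|\le\sqrt\Delta/2\},\qquad e=P_1\kappa,\qquad m=P_1(\kappa u)/e.$$

We reserve two training blocks of length $T/\log T$ and use the rest as the main block. Gaps of length $\sqrt T$ separate the blocks. By Lemma 1(b) in Appendix A.1, they can be coupled with independent stationary paths, with failure probability $O(\exp(-c\sqrt T))$. All our statistics are bounded by powers of $T$, so we treat the blocks as independent.

**Proposition 1.** *Let Assumption 1 hold with $\beta=0$, and let $q$ be one of $1/e$, $u/\pi$ and $\partial_iu/\pi$. There is $C_0=C_0(l)$ such that, for every small $\delta>0$, the training blocks yield a function $W$ of the sampled path on $[-T^{-\delta},0]$ with the following properties. Put $\bar W(y)=\mathbb E[W\mid X_0=y]$, for a fresh stationary path and fixed training data.*

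1. *$|W|\le T^{o(1)}$ for the first two choices of $q$, and $|W|\le T^{\delta+o(1)}$ for the third.*
2. *For large $T$, $\ \sup_y\mathbb E\,(\bar W(y)-q(y))^2\le T^{-1+C_0\delta}$.*

The weight $W$ is noisy, but its conditional mean is accurate at almost the parametric rate at every point. Let $W_t$ be the weight for $q=1/e$, shifted to time $t$. Put $Y_t=g(X_{t+1+s})$, and let $\mathbb P_T$ average over the sampling times whose required observations lie in the main block. Our estimator has the doubly robust form

$$\hat\theta=\mathbb P_T\big[\hat m(X_t)+W_t\,\kappa(X_{t+1})\,(Y_t-\hat m(X_t))\big], \tag{3}$$

where $\hat m$ is a histogram estimate specified in Appendix A. Let $\theta^*$ be the oracle version of (3), with $m$ and $1/e(X_t)$ in place of $\hat m$ and $W_t$.

### 2.2 Asymptotic result

**Theorem 1.** *Let Assumption 1 hold with $\beta=0$, and let $\delta>0$ be sufficiently small. Then*

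$$\mathbb E|\hat\theta-\theta^*|=o(T^{-1/2}),\qquad \mathbb E|\hat\theta-\theta(x)|\le CT^{-1/2}.$$

*The bounded Lipschitz distance between the law of $\sqrt T(\hat\theta-\theta(x))$ and $N(0,T\operatorname{Var}\theta^*)$ tends to zero. For $g(v,w)=\sin2\pi v$ and $x=0$, every estimator has maximal risk at least $cT^{-1/2}$.*

**Remark 1.** The usual analysis of (3) needs the product of two nuisance errors to be $o(T^{-1/2})$. Here any polynomial rate for $\hat m$ suffices, however slow.

### 2.3 Instantaneous effects

**Theorem 2.** *Let Assumption 1 hold, and put*

$$\rho_*=\min\Big\{\frac12,\ \frac{4\beta+6}{4\beta+l}\Big\}.$$

*(a) For every $\eta>0$ there is an estimator $\check\theta$ with $\sup_{\mathcal M_\beta}\mathbb E|\check\theta-\tilde\theta(x)|\le C_\eta T^{-\rho_*+\eta}$.*

*(b) For $g(v,w)=\sin2\pi v$ and $x=0$, every estimator has maximal risk at least $cT^{-\rho_*}$. This holds even if the whole path on $[0,T]$ is observed and $a=I$ is known.*

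**Remark 2.** For bounded measurable drifts the exponent is $\min\{1/2,6/l\}$, so the critical dimension is twelve. Part (b) also shows that a continuous record does not make every functional easy to estimate.

The theorems are proved in Appendices A and B.

## 3 Construction of the weights

We prove Proposition 1. Around a point $y$ we place nested cubes. In each cube, a signed weight makes the path forget its exact position, so that successive local measurements multiply. We express the target as a polynomial in such measurements. Each monomial can be measured up to an unknown factor, which is again such a polynomial, and a triangular linear system removes these factors.

Fix $y$. Put $\Lambda=\lceil\log T\rceil$, $R=\lceil\exp\sqrt{\log T}\rceil$ and

$$t_j=\Delta R^{2(J-j)},\qquad r_j=\Lambda\sqrt{t_j},\qquad 1\le j\le J,$$

where $J$ is maximal subject to $t_1\le T^{-2\delta}$. Then $J=O(\sqrt{\log T})$. Let $Q_j$ be the cube with centre $y$ and half-side $r_j$. Put $\varepsilon=T^{-\delta/2}$, and fix an integer $K$, independent of $T$, with $\varepsilon^K\le\Delta^2$.

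The symbol $\tilde O$ hides factors $\exp(O(\sqrt{\log T}\log\log T))$, such as $R^C\Lambda^{CJ}$. In exponents, $O(\delta)$ has a constant depending only on $l$.

Let $\phi_t^\Sigma$ be the periodised $N(0,t\Sigma)$ density and $\bar\phi_t=\phi_t^{2LI}$. On the first training block, average $(X_{t+t_1}-X_t)(X_{t+t_1}-X_t)^\top/t_1$ over the times with $X_t\in Q_1$, taking increments in $[-1/2,1/2)^l$. Clip the eigenvalues to $[1/L,L]$ and call the result $\hat a$. By Lemmas 1 and 2, $|\hat a-a(y)|\le\varepsilon$ except with probability $T^{-1+O(\delta)}$. We work on this event. With $\phi_t=\phi_t^{\hat a}$, Lemma 1(a) gives

$$|p_t(z,z')-\phi_t(z'-z)|\le C\varepsilon\,\bar\phi_t(z'-z),\qquad z,z'\in Q_1,\quad t\le r_1^2. \tag{4}$$

### 3.1 Regeneration

Kernels act on densities from the right and on functions from the left. A function also denotes its multiplication operator, and $\langle\rho,f\rangle=\int\rho f$.

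Call a kernel *observable* if it is a finite sum of products of factors $\omega(z)$ and $\omega(z,z')p_t(z,z')$, with known $\omega$ and $t\in\Delta\mathbb N$. Its *cost* is the sum over the products of $\prod\sup|\omega|$. Its *duration* is the largest total time in a product. Given such a kernel $\mathcal T$, evaluate the $\omega$'s at the successive sampling times ending at $0$. This yields a path functional $W_{\mathcal T}$, bounded by the cost, and the Markov property gives

$$\pi(y)\,\mathbb E[W_{\mathcal T}\mid X_0=y]=(\pi\mathcal T)(y). \tag{5}$$

On $Q_j\times Q_j$ consider the kernel

$$M_j(z,z')=\frac{p_{r_j^2}(z,z')}{|Q_j|\,\phi_{r_j^2}(z'-z)},$$

extended by zero. It is observable at bounded cost. We work in the Banach algebra of kernels on $Q_j^2$ with norm $|Q_j|\sup|\cdot|$, with a unit adjoined. By (4), $M_j$ is within $C\varepsilon$ of the rank-one idempotent $1/|Q_j|$. So is its Riesz projection $\Pi_j$ for the spectrum near $1$. Nearby idempotents are similar, hence

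$$\Pi_j(z,z')=h_j(z)\nu_j(z')/|Q_j|.$$

Both $(M_j-1)\Pi_j$ and $M_j(1-\Pi_j)$ are $O(\varepsilon)$, and $M_j$ commutes with $\Pi_j$. Therefore

$$\tilde\Pi_j:=1-(1-M_j^K)^K=\Pi_j+O(\varepsilon^K). \tag{6}$$

The kernel $\tilde\Pi_j$ is observable with bounded cost and duration $K^2r_j^2$. We fix the scalar freedom in $(h_j,\nu_j)$ by

$$\langle\nu_1,1\rangle=|Q_1|,\qquad \langle\nu_{j+1},h_j\rangle=|Q_{j+1}|. \tag{7}$$

Then $h_j$ and $\nu_j$ equal $1+O(J\varepsilon)$ on $Q_j$ and vanish elsewhere.

### 3.2 Passing between scales

Let $\chi_\xi$, $\xi\in\mathbb Z^l$, be the Fourier characters. Put

$$\Phi_j(z,z')=h_j(z)\nu_j(z')\sum_{|\xi|\le\Lambda^2/\sqrt{t_j}}\hat\phi_{t_j}(\xi)\,\chi_\xi(z)\chi_{-\xi}(z').$$

For labels $\iota=(\xi,n)$, with $\xi$ in this range and $1\le n\le K$, define

$$H_j(\iota)=P_{nt_j}(\chi_\xi h_j),\qquad N_j(\iota)=(\chi_{-\xi}\nu_j)P_{nt_j}/|Q_j|.$$

Write $P=P_{t_j}$ and $\tau_j=(K+2)t_j$. Every word in the expansion of $P^K-(P-\Phi_j)^K$ contains $\Phi_j$. Hence

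$$P_{\tau_j}=\sum_{\iota,\iota'}H_j(\iota)\,G_j(\iota,\iota')\,N_j(\iota')+E_j,\qquad E_j=P(P-\Phi_j)^KP. \tag{8}$$

The entries of the matrix $G_j$ are polynomials of degree less than $K$ in the *loops*

$$\langle\chi_{-\xi}\nu_j,\ P_{nt_j}(\chi_{\xi'}h_j)\rangle/|Q_j|,\qquad 0\le n\le K.$$

Their coefficients are known. Since $|Q_j|\sum_\xi\hat\phi_{t_j}(\xi)\le C\Lambda^l$, the absolute coefficients sum, over all entries, to at most $C\Lambda^{lK}$.

Suppose that $|f|\le C$, and that the measure $\rho$ has total variation at most $C$, of which $O(\exp(-c\Lambda^2))$ lies outside the concentric cube $\frac12Q_j$. Then

$$|\langle\rho E_j,f\rangle|+|\langle fE_j,\rho\rangle|\le C\varepsilon^K. \tag{9}$$

Indeed, (4) and the decay of $\hat\phi_{t_j}$ give

$$|P-\Phi_j|(z,z')\le C\bar\phi_{t_j}(z'-z)\big(\varepsilon+1\{(z,z')\notin Q_j^2\}\big).$$

A symmetric Gaussian walk with $K+2$ such steps, started in $\frac12Q_j$, leaves $Q_j$ with probability $O(\exp(-c\Lambda^2))$. This proves (9).

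For $1\le j<J$ define the matrices

$$U_j(\iota,\iota')=\langle N_{j+1}(\iota),H_j(\iota')\rangle,\qquad D_j(\iota,\iota')=R^l\langle N_j(\iota),H_{j+1}(\iota')\rangle.$$

At the coarse end, define the column $U_0^f=\langle N_1,f\rangle$ and the row $D_0=\langle\pi,H_1\rangle/|Q_1|$. At the fine end, let $y'$ be $y$ or its translate by $\sqrt\Delta$ in coordinate $i$. Define the row $U_J^{y'}=H_J(y')$ and the column $D_J^{y'}=|Q_J|N_J(y')$. For bounded $f$, all these entries are bounded.

Put $\tau=\sum_j\tau_j$. Apply (8) and (9) to $P_{\tau_J}\cdots P_{\tau_1}$, starting at the finest scale. This gives

$$P_\tau f(y')=U_J^{y'}G_JU_{J-1}\cdots G_1U_0^f+\tilde O(\varepsilon^K). \tag{10}$$

We use the three bounded functions $f=1$, $P_{s-\tau}g$ and $P_{1-\tau}\kappa$. The left side is then $1$, $u(y')$ and $e(y')$, respectively.

For the opposite direction, adopt the conventions $\nu_0=\pi$, $h_{J+1}/|Q_{J+1}|=\delta_y$ and $t_0=t_{J+1}=0$. For $0\le j<k\le J+1$ put $t_{jk}=t_j+\tau_{j+1}+\dots+\tau_{k-1}+t_k$. The same argument gives

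$$d_{jk}:=\frac{\langle\nu_jP_{t_{jk}},h_k\rangle}{|Q_k|}=(D_jG_{j+1}D_{j+1}\cdots G_{k-1}D_{k-1})(\iota_0,\iota_0)+\tilde O(\varepsilon^K). \tag{11}$$

Here $\iota_0=(0,1)$ and $D_J=D_J^y$, and an index is omitted at an end where the factor is a vector. We have $d_{0,J+1}=\pi(y)$. Lemma 1 shows that $d_{jk}$ and $D_J^{y'}(\iota_0)$ lie in $[c,C]$.

### 3.3 Local measurements

For any kernel $\mathcal T$,

$$\Pi_j\mathcal T\Pi_j=\frac{\langle\nu_j\mathcal T,h_j\rangle}{|Q_j|}\,\Pi_j. \tag{12}$$

We call the following numbers *circuits* of level $j$. Each arises as the scalar in (12), exactly in cases (i) and (ii) and approximately in case (iii).

**(i) The loops.** Take $\mathcal T=\chi_{-\xi}P_{nt_j}\chi_{\xi'}$.

**(ii) For $j<J$: the number $\gamma_j=\langle\nu_j,h_{j+1}\rangle/|Q_{j+1}|$ and the entries of $D_j$ and $\gamma_jU_j$.** For $\mathcal T=R^l\mathcal T_1\Pi_{j+1}\mathcal T_2$ the scalar is

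$$\frac{\langle\nu_j\mathcal T_1,h_{j+1}\rangle}{|Q_{j+1}|}\cdot\frac{\langle\nu_{j+1}\mathcal T_2,h_j\rangle}{|Q_{j+1}|}.$$

Take each of $\mathcal T_1,\mathcal T_2$ to be the identity or of the form $\chi_{-\xi}P_t\chi_{\xi'}$, and use (7).

**(iii) For $j=J$: the products $D_J^{y'}(\iota)U_J^{y'}(\iota')$.** By Lemma 1(a), the functions $|Q_J|N_J(\iota)$ and $H_J(\iota')$ are uniformly within $O(r_J)$ of convolutions of bounded functions with $\phi_t^{a(y)}$, where $t\ge\Delta$. They are therefore within $O(r_J)$ of trigonometric polynomials of degree $n_0=\lceil\Lambda/\sqrt\Delta\rceil$. Let $V$ be the de la Vallée Poussin kernel centred at $y'$ that reproduces degree $2n_0$. It satisfies $\|V\|_1\le C$ and $|Q_J|\|V\|_\infty\le C\Lambda^{2l}$. Thus

$$\mathcal T=|Q_J|\,\chi_{-\xi}P_{nt_J}VP_{n't_J}\chi_{\xi'}$$

gives the product with error $\tilde O(\sqrt\Delta)$.

After replacing $\Pi_{j+1}$ by $\tilde\Pi_{j+1}$, each of these kernels is observable with cost $\tilde O(1)$ and duration $O(r_j^2)$.

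Each circuit has a known, bounded *reference value*. It is obtained from its definition by replacing $p_t$ with $\phi_t$, and $h_j,\nu_j$ with $1_{Q_j}$. By (4), a circuit is within $\tilde O(\varepsilon)$ of its reference value. The reference value of $\gamma_j$ is $1$.

We estimate the coarse vectors directly. By (7),

$$D_0(\iota)=\frac{\langle\pi\chi_\xi\Pi_1,1\rangle}{|Q_1|},\qquad U_0^f(\iota)=\frac{\langle\pi\Pi_1\chi_{-\xi}P_{nt_1},f\rangle}{\langle\pi\Pi_1,1\rangle}.$$

With $\tilde\Pi_1$ in place of $\Pi_1$, each pairing is the mean of a known path functional covered by Lemma 2. We use time averages over the second training block and clip the resulting entries to a bounded set. There are $T^{O(\delta)}$ entries, and the denominators are at least $T^{-O(\delta)}$. The largest error $\mathcal E$ therefore satisfies

$$\mathbb E\,\mathcal E^2\le T^{-1+O(\delta)}. \tag{13}$$

We work on the event $\mathcal E\le\varepsilon$, whose complement has probability $T^{-1+O(\delta)}$.

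### 3.4 Polynomial representations

Introduce one formal variable for each circuit. Its true value is the circuit minus its reference value. Introduce also one variable for each coarse entry, whose true value is the entry minus its estimate. Call the variables $\zeta$. All true values are $\tilde O(\varepsilon)$.

Let $\mathcal A$ be the algebra of polynomials in $\zeta$ modulo terms of degree at least $K$, with the submultiplicative norm

$$\Big\|\sum_\alpha c_\alpha\zeta^\alpha\Big\|=\sum_\alpha|c_\alpha|R^{-|\alpha|}.$$

An element with known coefficients *represents* a number if its value at the true $\zeta$ is within $\tilde O(\varepsilon^K)$ of that number. Truncating a product changes its value by at most $(R\max|\zeta|)^K$ times the product of the norms.

If $F$ has norm $\tilde O(1)$ and represents a number at least $c$, then $|F(0)|\ge c/2$. The finite geometric series for $F^{-1}$ then has norm $\tilde O(1)$ and represents the reciprocal.

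Circuits and coarse entries have affine representations of bounded norm. For $1\le j<J$, an entry of $U_j=(\gamma_jU_j)/\gamma_j$ has a representation within $C/R$, in norm, of its reference value. The norms of the entries of $G_j$ sum to at most $\Lambda^C$.

Multiply (10), with $f=1$, by $D_J^{y'}(\iota)$. The right side then involves only quantities already represented, so $D_J^{y'}(\iota)$ is represented with norm $\Lambda^{CJ}=\tilde O(1)$. Dividing a circuit of type (iii) by $D_J^{y'}(\iota_0)$ does the same for $U_J^{y'}(\iota)$. By (10) and (11), the numbers $u(y)$, $e(y)$, $\pi(y)$ and $d_{jk}$ all have representations of norm $\tilde O(1)$.

The gradient requires a cancellation. Let $\mathbf u_j$ and $\mathbf 1_j$ be the columns $U_{j-1}G_{j-1}\cdots G_1U_0^f$ over $\mathcal A$, for $f=P_{s-\tau}g$ and $f=1$. The antisymmetric matrices $\Omega_j=\mathbf u_j\mathbf 1_j^\top-\mathbf 1_j\mathbf u_j^\top$ satisfy

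$$\Omega_{j+1}=U_j\,(G_j\Omega_jG_j^\top)\,U_j^\top.$$

The reference version of $H_j(\iota')$ has Lipschitz constant $Ct_j^{-1/2}$. The reference version of $N_{j+1}(\iota)$ has absolute first moment $O(r_{j+1})$ about $y$. Hence $U_j$ differs from a bounded scalar matrix of rank at most one by $O(\Lambda/R)$, entrywise in norm.

Such a matrix, applied on both sides, annihilates every antisymmetric matrix. It follows that

$$\max\|\Omega_{j+1}\|\le\Lambda^CR^{-1}\max\|\Omega_j\|,\qquad \max\|\Omega_J\|=\tilde O(R^{1-J})=\tilde O(T^\delta\sqrt\Delta),$$

where the maxima are over entries. By (10), the element $U_J^{y'}G_J\Omega_JG_J^\top(U_J^y)^\top$ represents $u(y')-u(y)$. We divide it by $\sqrt\Delta$ and use $u\in C^{3/2}$ from Lemma 1(c).

For each choice of $q$ we now have $F_*\in\mathcal A$ whose value is $\pi(y)q(y)+O(\Delta^{1/4})$. Its norm is $\tilde O(1)$ in the first two cases and $\tilde O(T^\delta)$ in the third.

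### 3.5 Solving for the weight

Let $\zeta^\alpha$ be a monomial of degree less than $K$ in the circuit variables, involving the levels $j_1<\dots<j_k$. Suppose that its factors of level $j$ have kernels $\mathcal T_1,\dots,\mathcal T_n$ and reference values $c_1,\dots,c_n$. Put

$$\mathcal O_j=\Pi_j(\mathcal T_1-c_1)\Pi_j\cdots(\mathcal T_n-c_n)\Pi_j,\qquad \mathcal S_\alpha=\mathcal O_{j_1}P_{t_{j_1j_2}}\mathcal O_{j_2}\cdots\mathcal O_{j_k}P_{t_{j_k,J+1}}.$$

By (12),

$$(\pi\mathcal S_\alpha)(y)=\zeta^\alpha\,d_{0j_1}d_{j_1j_2}\cdots d_{j_k,J+1}+\tilde O(\sqrt\Delta). \tag{14}$$

For $\alpha=0$, take $\mathcal S_0$ to be the identity, with product $d_{0,J+1}$.

The kernel $\mathcal S_\alpha$ has boundedly many factors, each of norm $\tilde O(1)$ as an operator on bounded densities. By (6), equation (14) therefore persists when every $\Pi_j$ is replaced by $\tilde\Pi_j$. The resulting kernel is observable, with cost $\tilde O(1)$ and duration $O(r_1^2)\le T^{-\delta}$. Let $W_\alpha$ be its path functional.

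Let $F_\alpha$ represent the product of the $d$'s in (14). Set the coarse variables to zero in $F_*$ and in every $F_\alpha$. This changes their values by $\tilde O(T^\delta\mathcal E)$ and $\tilde O(\mathcal E)$, respectively.

On the remaining algebra, consider the linear map $\zeta^\alpha\mapsto\zeta^\alpha F_\alpha$. It is the sum of a diagonal map, with entries of modulus at least $c$, and a map of norm $\tilde O(1)$ that raises the degree. Its inverse is a Neumann series with $K$ terms and has norm $\tilde O(1)$. So there are known coefficients with

$$\sum_\alpha c_\alpha\zeta^\alpha F_\alpha=F_*,\qquad \sum_\alpha|c_\alpha|=\tilde O(\|F_*\|).$$

Set $W=\operatorname{Re}\sum_\alpha c_\alpha W_\alpha$, with the construction performed at $y=X_0$. By (5) and (14),

$$\pi(y)\bar W(y)=\pi(y)q(y)+\tilde O\big(T^\delta(\mathcal E+\Delta^{1/4})\big).$$

Finally, set $W=0$ if a required inverse does not exist. Clip $W$ at $\exp((\log T)^{2/3})$, multiplied by $T^\delta$ in the gradient case. For large $T$ this has no effect on the two good events, and their complements contribute $T^{-1+O(\delta)}$ to the mean squared error. Together with (13), this proves Proposition 1. ∎

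## 4 Conclusions

For finely sampled elliptic diffusions on the torus, adjustment for the past needs no smoothness of the drift in any fixed dimension. Adjustment for contemporaneous variables needs $\beta\ge(l-12)/4$ to retain the exponent $1/2$. The safeguard against instantaneous effects thus has a statistical price, which the strong smoothness assumptions of [1] conceal.

The results use the locality of diffusion paths and do not cover general Markov chains or a fixed sampling interval. We have not optimised the condition $\Delta\le T^{-3}$, and Theorem 2 identifies the rate only up to a factor $T^\eta$. The weights have very large constants, so the construction establishes what is attainable rather than providing a practical algorithm.

## Appendix A. Proof of Theorem 1

By Lemma 1, $c\le e\le C$ and $m$ is Lipschitz. Partition the torus into cubes whose side is a small negative power of $T$. On each cube, let $\hat m$ be the ratio of the training sums of $\kappa(X_{t+1})Y_t$ and $\kappa(X_{t+1})$ over the times with $X_t$ in that cube, clipped to $[-1,1]$. Lemma 2, summed over the cubes, gives

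$$\mathbb E\|\hat m-m\|_\infty^2\le CT^{-2c_0}$$

for some $c_0=c_0(l)>0$. Choose $\delta$ with $C_0\delta<c_0$. Abbreviating $\kappa=\kappa(X_{t+1})$, we have

$$\hat\theta-\theta^*=\mathbb P_T[(W_t-\bar W)\kappa(Y_t-\hat m)]+\mathbb P_T[(\bar W-1/e)\kappa(Y_t-\hat m)]+\mathbb P_T[(1-\kappa/e)(\hat m-m)],$$

where $\bar W,e,m,\hat m$ are evaluated at $X_t$. We condition on the training data.

*First term.* By the Markov property, $W_t-\bar W(X_t)$ has mean zero given the whole path from time $t$ onwards. The summands are therefore centred, and uncorrelated at lags exceeding $T^{-\delta}$. By (15) below, the variance is at most

$$T^{-1+o(1)}\int_0^{T^{-\delta}}t^{-1/2}dt=o(1/T).$$

*Second term.* Its conditional mean is $\int(\bar W-1/e)\,e\,(m-\hat m)\,\pi$. By Cauchy–Schwarz, the expected modulus of this is $O(T^{-1/2+C_0\delta/2-c_0})=o(T^{-1/2})$. Now average the covariance bounds in the proof of Lemma 2 over the training data. The expected conditional variance is then at most $CT^{-1}\sup_y\mathbb E(\bar W(y)-1/e(y))^2=o(1/T)$.

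*Third term.* It is centred, and its variance is at most $C\|\hat m-m\|_\infty^2/T$ by Lemma 2.

This proves $\mathbb E|\hat\theta-\theta^*|=o(T^{-1/2})$. Lemma 2 gives $\operatorname{Var}\theta^*\le C/T$. The conditional expectation in (1) equals

$$\frac{\int p_1(y,(x,w))\,u(x,w)\,dw}{\int p_1(y,(x,w))\,dw},$$

which is $m(y)+O(\Delta^{1/4})$ by Lemma 1(c). Thus $\mathbb E\theta^*=\theta(x)+O(T^{-3/4})$.

Next, $\sup_z\mathbb E_z[\Delta\sum_{0\le i\Delta\le1}\kappa(X_{i\Delta})]\le C$. Applying the Markov property at ordered times shows that all moments of this sum are bounded. So $\theta^*$ averages unit blocks with bounded fourth moments and uniformly geometric mixing. Bernstein's blocking argument and Lyapunov's theorem give the normal approximation.

For the lower bound take $a=I$ and the constant drifts $b=(\alpha,0,\dots,0)$ with $\alpha\in\{0,T^{-1/2}\}$. The Kullback–Leibler divergence between the path laws is $1/2$, while

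$$\theta(0)=\tilde\theta(0)=\exp(-2\pi^2s)\sin(2\pi\alpha s).$$

Le Cam's two-point bound finishes the proof. ∎

### A.1 Lemmata

**Lemma 1.** *The following hold uniformly over $\mathcal M_\beta$.*

*(a) For $0<t\le1$,*

$$|p_t(z,z')-\phi_t^{a(z')}(z'-z)|\le C\sqrt t\,\bar\phi_t(z'-z),\qquad|\nabla_zp_t(z,z')|\le Ct^{-1/2}\bar\phi_t(z'-z).$$

*(b) The functions $p_1$ and $\pi$ take values in $[c,C]$, and $|p_t(z,z')/\pi(z')-1|\le C\exp(-ct)$ for $t\ge1$.*

*(c) For each small $\eta>0$, $u$ is bounded in $C^{\beta+2-\eta}$ and $\pi$ in $C^{\beta+1-\eta}$. The function $p_1(y,\cdot)$ is bounded in $C^{1/2}$.*

*Proof.* Part (a) is the standard parametrix estimate; see [16] for measurable drifts. With $\mathsf Z_t(z,z')=\phi_t^{a(z')}(z'-z)$, one has $p_t=\mathsf Z_t+\int_0^t\mathsf Z_{t-r}\Psi_r\,dr$, where $|\Psi_r|\le Cr^{-1/2}\bar\phi_r$. Both bounds follow.

For a small fixed $t$, (a) bounds $p_t(z,z')$ below when $|z-z'|\le\sqrt t$. Chaining gives $p_1\ge c$, and Doeblin's theorem gives (b).

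The regularity of $u$ is the interior parabolic $L^p$ and Schauder estimate. The density $\pi$ lies in $W^{1,p}$ for every finite $p$ [17] and solves $\operatorname{div}(a\nabla\pi+(\operatorname{div}a-2b)\pi)=0$. Sobolev embedding and Schauder estimates give its regularity. Finally, apply (a) to the last $t$ time units of $p_1$. This gives

$$|p_1(y,z)-p_1(y,z')|\le C\big(|z-z'|/\sqrt t+\sqrt t\big),$$

and we take $t=|z-z'|$. ∎

**Lemma 2.** *Let $F_t$ be the time shift of a functional of the path on a bounded window, with $|F_t|\le1$, and let $0\le t'\le1$. The grid average of $F_t$, or of $F_t\kappa(X_{t+t'})$, over an interval of length $T'\ge1$ has variance at most $C/T'$.*

*Proof.* Lemma 1 gives $\mathbb E\kappa(X_0)\le C$ and

$$\|P_t\kappa\|_\infty+\mathbb E[\kappa(X_0)\kappa(X_t)]\le C\big(1+(t+\Delta)^{-1/2}\big). \tag{15}$$

This bounds the covariances at bounded lags. At larger lags $t$, Lemma 1(b) bounds them by $C\exp(-ct)$ times the squared first absolute moment. Summing over lags proves the claim. ∎

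## Appendix B. Proof of Theorem 2

### B.1 The upper bound

Let $\Gamma$ be minus the gradient of the Green function of $-\nabla^2$ on the torus. Then

$$|\Gamma(z)|\le C|z|^{1-l},\qquad u=\int u+\sum_i\Gamma_i*\partial_iu.$$

Put $r=T^{-2/(4\beta+l)}$. Smooth $\Gamma$ in $w$ with a bounded, compactly supported kernel of bandwidth $r$ and order greater than $2\beta+3$. Smooth it in $v$ with the uniform kernel of width $\Delta$. Direct integration shows that the result satisfies

$$|\Gamma_r(z)|\le C\Lambda\,(|z|+r)^{1-l}. \tag{16}$$

Let $W^0$ and $W^\nabla$ be the weights of Proposition 1 for $u/\pi$ and $\nabla u/\pi$. Split the main block into two halves separated by a gap, with averages $\mathbb P$ over $t$ and $\mathbb P'$ over $t'$. Define

$$\check\theta=\mathbb P[W_t^0]+\mathbb P\,\mathbb P'\big[\Gamma_r((x,Z_{t'})-X_t)\cdot W_t^\nabla\big].$$

*Mean.* By (16), $\int|\Gamma_r((x,w)-z)|\,\pi_Z(w)\,dw\le C\Lambda^2$ for every $z$. In the conditional mean given the training data, we may therefore replace $\pi\bar W^0$ and $\pi\bar W^\nabla$ by $u$ and $\nabla u$, at an expected cost $T^{-1/2+O(\delta)}$. What remains is (2) with $u$ smoothed.

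Smoothing in $v$ costs $O(\Delta)$. The function $w'\mapsto\int u(x,w-w')\pi_Z(w)\,dw$ is a convolution, so by Lemma 1(c) it is Hölder of every order below $2\beta+3$. Smoothing in $w$ thus costs $O(r^{2\beta+3-\delta})$.

*Variance.* Lemma 2 handles the first average. For the second, let $\mathcal H_{ij}$ be the double average over the $i$th unit interval of one half and the $j$th of the other. The two linear terms of its Hoeffding decomposition are bounded by $T^{\delta+o(1)}$. They contribute $T^{-1+2\delta+o(1)}$ to the variance.

By Lemma 1(b), maximal correlations decay geometrically in each half. The halves are independent, so these bounds multiply for the degenerate part. Its contribution is at most $CT^{-2}\mathbb E\mathcal H_{11}^2$.

For $r\le\rho\le1$, let $O_\rho$ be the double average of $1\{|(x,Z_{t'})-X_t|_\infty\le\rho\}$ over two unit intervals. Consider two pairs of times, with lags $t$ and $t'$ in the two halves. By the Gaussian upper bound, both indicators equal one with probability at most

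$$C\rho^l\Big(1\wedge\frac\rho{\sqrt t}\Big)\Big(1\wedge\frac\rho{\sqrt{t+t'}}\Big)^{l-1}.$$

Summing over the grid, with $\Delta\le r^2$, gives $\mathbb EO_\rho^2\le C\Lambda\rho^{l+\min(l,4)}$. A dyadic decomposition of (16) now yields

$$\mathbb E\mathcal H_{11}^2\le T^{2\delta+o(1)}(1+r^{6-l}).$$

Altogether the risk is at most

$$CT^{O(\delta)}\big(T^{-1/2}+r^{3-l/2}/T+r^{2\beta+3}\big).$$

The last two terms both equal $T^{-(4\beta+6)/(4\beta+l)}$. Taking $\delta$ small proves (a).

### B.2 The lower bound

Appendix A gives the bound $cT^{-1/2}$, so assume $l>4\beta+12$.

*The priors.* Put $\lambda=\lceil T^{2/(4\beta+l)}\rceil$ and $\alpha=\alpha_0\lambda^{-\beta}$, with $\alpha_0$ a small constant. Fix three nonzero smooth functions:

- $\psi$, supported in $(0,1)^{l-1}$ and odd under $w_1\mapsto1-w_1$;
- $f_1$, supported in $(-1,1)$ and odd, with $vf_1(v)\ge0$;
- $f_2\ge0$, supported in $(3/8,5/8)$.

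For each of the $\lambda^{l-1}$ cells $k$, put $\psi_k(w)=\psi(\lambda w-k)$ and

$$V_k=\frac\alpha\lambda f_1(\lambda v)\psi_k(w),\qquad V_k'=\frac\alpha\lambda f_2(v)\psi_k(w),\qquad b_k=\nabla V_k,\qquad b_k'=\nabla V_k'.$$

These drifts have size $O(\alpha)$ and disjoint supports, of volumes $O(\lambda^{-l})$ and $O(\lambda^{1-l})$ respectively. For signs $\sigma_k,\sigma_k'$ take $a=I$ and $b=\nabla V$, where $V=\sum_k(\sigma_kV_k+\sigma_k'V_k')$. This pair lies in $\mathcal M_\beta$. Under the prior $\mathsf P_\varrho$, $0\le\varrho\le1$, the pairs $(\sigma_k,\sigma_k')$ are independent with probabilities $(1+\varrho\sigma_k\sigma_k')/4$.

The invariant density is proportional to $\exp(2V)$. By the symmetry of $\psi$, its normalising constant does not depend on the signs. Since $f_1$ is odd,

$$\pi_Z=\bar\pi+\sum_k\sigma_k'\pi_k,\qquad \pi_k=(2+o(1))\,\frac\alpha\lambda\Big(\int f_2\Big)\psi_k, \tag{17}$$

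where $\bar\pi$ and $\pi_k$ do not depend on the signs.

*Separation.* Write $u_t=P_tg$. For any drift in the convex hull of our family, Duhamel's formula gives

$$\nabla u_t=\exp(-2\pi^2t)\nabla g+O(\alpha),\qquad 0\le t\le s.$$

The derivative of $u$ in the direction $b_k$ is $\dot u_k=\int_0^sP_t(b_k\cdot\nabla u_{s-t})\,dt$. The mixed derivative in the directions $b_k,b_k'$ is

$$\ddot u_k=\iint_{t+t'\le s}P_t\big(b_k\cdot\nabla P_{t'}(b_k'\cdot\nabla u_{s-t-t'})\big)\,dt\,dt'+(b_k\leftrightarrow b_k').$$

Let $\mu$ be the product of $\delta_0$ with a bounded density in $w$. Then $\mu P_t\le Ct^{-1/2}$ for $t\le s$. Also $\nabla p_{t'}$ is bounded between the supports of $b_k$ and $b_k'$, which are a fixed distance apart. Hence

$$|\langle\mu,\dot u_k\rangle|\le C\|b_k\|_1,\qquad|\langle\mu,\ddot u_k\rangle|\le C\|b_k\|_1\|b_k'\|_1\le C\alpha^2\lambda^{1-2l}. \tag{18}$$

The first bound also holds for the direction $b_k'$.

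In $\int\psi_k(w)\dot u_k(0,w)\,dw$, the integrand at time $t$ is at most $C\alpha\lambda^{1-l}\min\{1,(\lambda^2t)^{-l/2}\}$. Rescale space by $\lambda$ and time by $\lambda^2$. Lemma 1(a) and dominated convergence give, uniformly over the convex hull,

$$\int\psi_k(w)\dot u_k(0,w)\,dw=\alpha\lambda^{-1-l}\Big(2\pi\exp(-2\pi^2s)\int f_1'\Theta+O(\alpha)+o(1)\Big), \tag{19}$$

where

$$\Theta(v)=\int_0^\infty\frac{\exp(-v^2/2t)}{\sqrt{2\pi t}}\,\big\langle\psi,\exp(t\nabla^2/2)\psi\big\rangle_{L^2(\mathbb R^{l-1})}\,dt.$$

The inner product is positive, so $\Theta$ is even and strictly decreasing in $|v|$. Thus $\int f_1'\Theta=-\int f_1\Theta'>0$.

Let $\partial_k,\partial_k'$ denote half-differences in $\sigma_k,\sigma_k'$, and let $\mathrm{av}$ average over $\sigma_k'$. By (17),

$$\partial_k\partial_k'\tilde\theta=\int\mathrm{av}(\partial_ku)(0,w)\,\pi_k(w)\,dw+\int(\partial_k\partial_k'u)(0,w)\,\mathrm{av}(\pi_Z)(w)\,dw.$$

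Half-differences are averages of derivatives over the convex hull. So (18) and (19) give $\partial_k\partial_k'\tilde\theta\ge c\alpha^2\lambda^{-2-l}$ for small $\alpha_0$ and large $T$. Since $\frac d{d\varrho}\mathsf E_\varrho\tilde\theta=\sum_k\mathsf E_\varrho\partial_k\partial_k'\tilde\theta$, we obtain

$$\mathsf E_1\tilde\theta-\mathsf E_0\tilde\theta\ge c\alpha^2\lambda^{-3}. \tag{20}$$

By (17) and (18), changing one pair of signs changes $\tilde\theta$ by $O(\alpha\lambda^{1-l})$. The Efron–Stein inequality bounds both prior variances by $C\alpha^2\lambda^{1-l}=o(\alpha^4\lambda^{-6})$.

*Indistinguishability.* Start the process from the uniform law and observe it on $[0,2T]$. The second half is within $C\exp(-cT)$ of a stationary record in total variation. It therefore suffices to compare the mixture laws $\mathbb Q_1$ and $\mathbb Q_0$ of this longer path.

Put $S_k(t)=\tanh\int_0^tb_k(X)\cdot dX$, and define $S_k'$ likewise. By Girsanov's formula and disjointness of the supports, the posterior factorises over cells, with weights

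$$(1+\varrho\sigma_k\sigma_k')(1+\sigma_kS_k)(1+\sigma_k'S_k').$$

The posterior mean of $\sigma_k'$ is $(S_k'+\varrho S_k)/(1+\varrho S_kS_k')$. It changes by at most $2|S_k|$ between $\varrho=0$ and $\varrho=1$, and the symmetric statement holds for $\sigma_k$. Under a mixture, $X$ is a Brownian motion plus the integral of the posterior mean drift. Therefore

$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le2\sum_k\mathbb E_{\mathbb Q_1}\int_0^{2T}\Big(S_k^2\,|b_k'(X_t)|^2+S_k'^2\,|b_k(X_t)|^2\Big)dt. \tag{21}$$

Fix the signs. We have $\int_0^tb_k\cdot dX=M_t+\sigma_k\langle M\rangle_t$ for a martingale $M$. Hence

$$\mathbb ES_k(t)^2\le2\mathbb EM_t^2+2\mathbb E\langle M\rangle_t\le Ct\|b_k\|_2^2.$$

Choose a smooth cutoff $\chi(v)\in[0,1]$ that equals one for $|v-1/2|\le1/4$ and zero for $|v|\le1/8$. Put $f=|b_k'|^2$ and $F=\chi\int_0^1P_tf\,dt\ge0$. The derivatives of $\chi$ are supported a fixed distance from the support of $f$. By Lemma 1(a), the generator $\mathcal L$ therefore satisfies

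$$\mathcal LF\le-f+C\|f\|_1.$$

The function $F$ vanishes near the support of $b_k$, so $d(S_k^2F(X_t))=S_k^2\,dF(X_t)$. Taking expectations, and using $S_k(0)=0$ and $F\ge0$, we get

$$\mathbb E\int_0^{2T}S_k^2f(X_t)\,dt\le C\|f\|_1\int_0^{2T}\mathbb ES_k^2\,dt\le CT^2\|b_k\|_2^2\|b_k'\|_2^2.$$

The cutoff $1-\chi$ handles the other term in (21). Summing over cells gives

$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le CT^2\alpha^4\lambda^{-l}\le C\alpha_0^4.$$

For small $\alpha_0$, Pinsker's inequality makes the total variation distance at most $1/4$. By (20) and the variance bound, the priors concentrate $\tilde\theta$ on intervals a distance $c\alpha^2\lambda^{-3}$ apart. The method of two fuzzy hypotheses [18, Section 2.7.4] now gives maximal risk at least

$$c\lambda^{-2\beta-3}\asymp T^{-(4\beta+6)/(4\beta+l)}.\qquad∎$$
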